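# A One-Induction Proof of Local Convergence for Stochastic EM with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhu, Teh and Zhang introduced variance reduced stochastic EM (sEM-vr), and their main theorem gives it an exponential local convergence rate. Their proof separates bias from variance, derives a recursion inside each epoch, solves it, and chains the epochs. In this paper, we replace these steps with one induction over the iterates, which treats the snapshot as a delayed iterate. The proof consists of three displayed inequalities and uses no lemma. It gives a smaller convergence factor and applies to every iterate. The original argument tacitly bounds the norm of a nonsymmetric Jacobian by its largest eigenvalue, and we show that the printed statement is false without a condition of this kind. Our proof needs a weaker condition, which always holds in an inner product adapted to the model.

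## 1 Introduction

Expectation maximization (EM) [2] fits latent variable models at the cost of one pass through the data per update. Stochastic EM [3] has cheap updates, but its noise forces the step size to decrease. The sEM-vr algorithm of Chen et al. [1] corrects this noise with a snapshot that is refreshed every $M$ iterations, as in SVRG [4]. Their main result [1, Theorem 1] says that near a strict local maximum, the mean squared error decays at the per-epoch rate

$$\exp(-M\lambda\rho/4)+32L_f^2\rho/\lambda,$$

where $\rho$ is the step size, $L_f$ is a Lipschitz constant, and $1-\lambda$ is the local rate of batch EM.

In this paper, we give a shorter proof, which yields the smaller factor

$$q=\max\{\exp(-M\lambda\rho/2),\ 18L_f^2\rho/\lambda\}.$$

The idea is to prove the bound $q^{n/M}$ at every iteration $n$. The snapshot is less than $M$ steps old, so the induction hypothesis already bounds its error by $1/q$ times the current target. One expansion of a square then completes the induction.

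The statement in [1] needs two qualifications, both implicit in its proof. The norm must be compatible with the Jacobian of the EM map, and the averaging weight $\rho$ needs an upper bound such as $\rho\le1$. Without either one the statement is false (Sec. 4). We recover the bounds of [1], with their constants, in every case where the original proof is valid. We also obtain them for every model satisfying the Hessian assumption of [1], with the original $\lambda$, when distances are measured in an adapted norm.

## 2 Background

We fix notation and recall the result to be proved.

### 2.1 EM Algorithm

Consider a model $p(x,h;\theta)=b(x,h)\exp\{\eta(\theta)^\top\phi(x,h)-A(\theta)\}$ with hidden variable $h$, data $x_1,\dots,x_N$, and log likelihood $\mathcal L(\theta)=\sum_i\log p(x_i;\theta)$. The M-step is $R(s)=\operatorname{argmax}_\theta\{\eta(\theta)^\top s-A(\theta)\}$. Put

$$f_i(s)=\mathbb E_{p(h|x_i;R(s))}[\phi(x_i,h)],\qquad F(s)=\frac1N\sum_{i=1}^N f_i(s).$$

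Batch EM iterates $F$. Fix a point $s_*=F(s_*)$, let $\theta_*=R(s_*)$, and let $J_*$ be the Jacobian of $F$ at $s_*$.

### 2.2 Stochastic EM with Variance Reduction

We number the iterates consecutively, so that $\hat s_{e,t}$ of [1] is our $\hat s_{eM+t}$. The starting point $\hat s_0$ is fixed. At iteration $n$, sEM-vr draws $i$ uniformly and independently of the past, and sets

$$\hat s_{n+1}=(1-\rho)\hat s_n+\rho\,[f_i(\hat s_n)-f_i(\hat s_m)+F(\hat s_m)],\qquad m=M\lfloor n/M\rfloor. \tag{1}$$

Write $\Delta_n=\hat s_n-s_*$. With $1-\lambda$ the largest eigenvalue of $J_*$, the assumptions of [1, Theorem 1] are:

> (a) $\nabla^2\mathcal L(\theta_*)$ is negative definite.
>
> (b) Each $f_i$ is $L_f$-Lipschitz, and the Jacobian of $F$ is $\beta_f$-Lipschitz.
>
> (c) Almost surely, $\beta_f\|\Delta_n\|<\lambda$ at every iterate.

It is enough that (b) hold on a convex set containing $s_*$ and the iterates. The conclusion is that, for $\rho\le\lambda/(32L_f^2)$ and after $E$ epochs,

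$$\mathbb E\|\Delta_{ME}\|^2\le\left[\exp(-M\lambda\rho/4)+32L_f^2\rho/\lambda\right]^E\|\Delta_0\|^2. \tag{2}$$

For $\kappa^2=128L_f^2/\lambda^2$ and the step size $\rho_*=4\log(M/\kappa^2)/(\lambda M)$, which is positive when $M>\kappa^2$, the conclusion is

$$\mathbb E\|\Delta_{ME}\|^2\le\left[\left(1+\log(M/\kappa^2)\right)\kappa^2/M\right]^E\|\Delta_0\|^2. \tag{3}$$

## 3 Convergence by One Induction

After discussing earlier analyses, we prove a bound for every iterate and read off Eq. (2, 3).

### 3.1 Related Works

The closest work is [1], whose proof is the simplest we know of for Eq. (2, 3). We keep its use of (c) to control a Taylor remainder. Later papers study global convergence of sEM-vr and other variance reduced EM algorithms [5, 6].

The classical SVRG proof [4], presented recently in [7], expands a squared distance as we do. It then sums over an epoch, and needs convex components and a randomly selected snapshot. SVRG is extended to monotone operators in [8, 9], where [9] uses a variance bound and a Lyapunov function. Loopless analyses [10, 11] remove epochs by randomizing the refresh times, which changes the algorithm.

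Comparing a delayed recursion with an exponential is an old idea, associated with Halanay's inequality [12]. Discrete versions were used for delayed and incremental gradient methods in [13, 14]. Zhu, Heath and Mitra [15] treat SAG and SAGA as delayed methods, using a Lyapunov function over a window of iterates. We borrow the delay viewpoint from this literature and apply it to the snapshot in Eq. (1). No result from these papers is used.

### 3.2 Local Convergence Rate

Fix any inner product on the space of sufficient statistics. All norms and Lipschitz constants in this section refer to it.

**Theorem 1.** *Let $\lambda,\rho\in(0,1]$. Suppose that (b) and (c) hold, and that*

> *(a′) $\langle v,J_*v\rangle\le(1-\lambda)\|v\|^2$ for all $v$.*

*If $q:=\max\{\exp(-M\lambda\rho/2),\,18L_f^2\rho/\lambda\}\le1$, then for every $n$,*

$$\mathbb E\|\Delta_n\|^2\le u_n:=q^{n/M}\|\Delta_0\|^2. \tag{4}$$

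*In particular, Eq. (2) holds if $\rho\le\lambda/(32L_f^2)$, and Eq. (3) holds if $\rho=\rho_*$.*

**Remarks.** The proof in [1] uses $\|(1-\rho)I+\rho J_*\|_2\le1-\rho\lambda$ in its Eq. (9). By Cauchy–Schwarz, this implies (a′) for the Euclidean inner product, so we assume no more than that proof does. If $J_*$ is self-adjoint, (a′) holds with $1-\lambda$ equal to its largest eigenvalue. Appendix A.1 shows that under (a), this eigenvalue lies in $[0,1)$ and $J_*$ is self-adjoint for an explicit inner product. The proof below does not use the appendix.

*Proof.* Eq. (4) holds at $n=0$. Assume it holds up to $n$. Since $n-M<m\le n$ and $q\le1$, both $\mathbb E\|\Delta_n\|^2$ and $\mathbb E\|\Delta_m\|^2$ are at most $u_n/q$. By Eq. (1), $\Delta_{n+1}=(1-\rho)\Delta_n+\rho g$, where $g=f_i(\hat s_n)-f_i(\hat s_m)+F(\hat s_m)-F(s_*)$.

Given the past, $g$ has mean $F(\hat s_n)-F(s_*)$. By (b) and (c), this is within $\beta_f\|\Delta_n\|^2/2\le\lambda\|\Delta_n\|/2$ of $J_*\Delta_n$. So (a′) gives

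$$\mathbb E\langle\Delta_n,g\rangle\le(1-\lambda/2)\,u_n. \tag{5}$$

Since $f_i$ and $F$ are $L_f$-Lipschitz, $\|g\|\le L_f(\|\Delta_n\|+2\|\Delta_m\|)$. The triangle inequality in $L^2$ and the definition of $q$ give

$$\rho^2\,\mathbb E\|g\|^2\le9L_f^2\rho^2u_n/q\le(\lambda\rho/2)\,u_n. \tag{6}$$

Expanding the square,

$$\begin{aligned}\mathbb E\|\Delta_{n+1}\|^2&\le\left[(1-\rho)^2+2\rho(1-\rho)(1-\lambda/2)+\lambda\rho/2\right]u_n\\&=\left[1-\lambda\rho/2-\rho^2(1-\lambda)\right]u_n\le\exp(-\lambda\rho/2)\,u_n\le u_{n+1}.\end{aligned} \tag{7}$$

This proves Eq. (4).

If $\rho\le\lambda/(32L_f^2)$, then $q\le1$ and $q$ is at most the bracket in Eq. (2), so $n=ME$ gives Eq. (2). At $\rho=\rho_*$, the two terms of that bracket are $1/z$ and $(\log z)/z$, where $z=M/\kappa^2$. The second is less than $1$, so $\rho_*\le\lambda/(32L_f^2)$ and Eq. (3) follows. $\square$

**Comparison with the original proof:** Both proofs use unbiasedness, a Taylor remainder and Lipschitz continuity. The following parts of [1] are no longer needed:

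- the bias–variance decomposition and the bound on the centered noise (its Eq. (8, 10));
- the operator norm contraction of the mean update (its Eq. (9));
- the inhomogeneous recursion and its solution by a geometric series (its Appendix B);
- the separate passage from one epoch to $E$ epochs.

The form of the rate is also explained. Each of the two entries of $q$ is used once, one in Eq. (6) and the other in Eq. (7).

**Comparison with the original bound:** A maximum replaces the sum, the exponent is doubled, and $32$ becomes $18$. The bound holds inside epochs as well. The proof applies unchanged to minibatches, and to any deterministic snapshot schedule with $n-M\le m\le n$.

## 4 Toy Gaussian Examples

We show that neither qualification from Sec. 1 can be dropped, whatever the method of proof.

### 4.1 The Norm

Let $h\sim\mathcal N(\theta,I_2)$ and $x|h\sim\mathcal N(h,\operatorname{diag}(1,1/3))$, with any data set. Assumption (a) holds, because $x$ is Gaussian with mean $\theta$ and a fixed covariance. Take $\phi(x,h)=Ph$, $\eta(\theta)=P^{-\top}\theta$ and $A(\theta)=\|\theta\|_2^2/2$, with $P$ as below. Then $R(s)=P^{-1}s$, and all the $f_i$ are affine with the same Jacobian $J_*$:

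$$P=\begin{pmatrix}1&-8\\0&1\end{pmatrix},\qquad J_*=P\begin{pmatrix}1/2&0\\0&1/4\end{pmatrix}P^{-1}=\begin{pmatrix}1/2&2\\0&1/4\end{pmatrix}.$$

The largest eigenvalue gives $\lambda=1/2$, and (b) holds in the Euclidean norm with $L_f=3$ and $\beta_f=1/20$. Eq. (1) becomes the deterministic iteration $\Delta_{n+1}=((1-\rho)I+\rho J_*)\Delta_n$. Starting from $\Delta_0=(0,1)^\top$,

$$\Delta_n=\Big(8\left[(1-\rho/2)^n-(1-3\rho/4)^n\right],\ (1-3\rho/4)^n\Big)^\top.$$

For $\rho\le1$ we have $\|\Delta_n\|_2<9<\lambda/\beta_f$, so (c) holds.

Now take $\rho=2/M$, which is admissible for large $M$. As $M\to\infty$,

$$\|\Delta_M\|_2^2\to64\,(e^{-1}-e^{-3/2})^2+e^{-3}>1.3.$$

The right side of Eq. (2) with $E=1$ tends to $e^{-1/4}<1$. Hence (a)–(c) alone do not imply Eq. (2) in the Euclidean norm.

For affine maps with a common Jacobian, (a′) is in fact necessary up to a constant. Suppose Eq. (2) holds for all $M$, all small $\rho$ and all starting points near $s_*$. Taking $\rho=\tau/M$ and $M\to\infty$ gives $\|\exp(\tau(J_*-I))v\|^2\le\exp(-\lambda\tau/4)\|v\|^2$ for all $\tau\ge0$. Differentiating at $\tau=0$ gives (a′) with $\lambda/8$ in place of $\lambda$.

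### 4.2 The Step Size

In one dimension, let $h\sim\mathcal N(\theta,1)$, $x|h\sim\mathcal N(h,1/19)$ and $\phi(x,h)=h$. Then $J_*=L_f=1/20$ and $\lambda=19/20$, so the condition $\rho\le\lambda/(32L_f^2)$ allows $\rho=4$. This step size gives $\Delta_{n+1}=-2.8\,\Delta_n$.

One epoch therefore multiplies the squared error by $7.84^M$, while the bracket in Eq. (2) is at most $2$. Since $F$ is affine, $\beta_f$ can be chosen small enough for (c) to hold throughout the run.

## 5 Conclusions and Discussions

The local rate of sEM-vr follows from one induction once the snapshot is treated as a delayed iterate. The argument improves the convergence factor and needs only a one-sided bound on the Jacobian.

Like [1], we assume in (c) that the iterates stay near $s_*$, a restriction noted in [5]. The separate global convergence statement [1, Theorem 2] is not treated here.

## A Some Clarifications

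### A.1 The adapted inner product

This section takes the place of [1, Appendix A.1]. The formula for the Jacobian goes back to [2], and the role of the Fisher geometry in EM is well known [16]. We assume the regularity implicit in [1]: $\theta_*$ is an interior point, $\eta$ and $A$ are $C^2$, $R$ is differentiable at $s_*$, and integrals over $h$ may be differentiated twice.

**Proposition 1.** *Under (a), the eigenvalues of $J_*$ lie in $[0,1)$, and $J_*$ is self-adjoint for some inner product. For that inner product, (a′) holds with $1-\lambda$ the largest eigenvalue of $J_*$.*

*Proof.* At $\theta_*$, let $D$ be the Jacobian of $\eta$, let $H$ be the Hessian of $A(\theta)-\eta(\theta)^\top s_*$, and let $C\succeq0$ be the average over $i$ of the posterior covariance of $\phi(x_i,h)$.

The gradient and Hessian of $\eta\mapsto\log\int b(x_i,h)\exp\{\eta^\top\phi(x_i,h)\}\,dh$ are the posterior mean and covariance of $\phi$. Since $F(s_*)=s_*$, the chain rule gives $\nabla^2\mathcal L(\theta_*)/N=D^\top CD-H$. So (a) gives $H\succ D^\top CD\succeq0$. Differentiating the first-order condition of the M-step shows that $R$ has Jacobian $H^{-1}D^\top$ at $s_*$. Hence

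$$J_*=CB,\qquad B:=DH^{-1}D^\top\succeq0.$$

Let $\Pi$ be the Euclidean orthogonal projector onto $(\operatorname{im}J_*)^\perp$, and put $G=B+\Pi$. If $v^\top Gv=0$, then $Bv=0$ and $v=CBw$ for some $w$. Thus $(Bw)^\top C(Bw)=w^\top Bv=0$, which forces $v=CBw=0$. So $G\succ0$. Since $GJ_*=BCB$ is symmetric and positive semidefinite, $J_*$ is self-adjoint for $\langle v,w\rangle=v^\top Gw$, and its eigenvalues are nonnegative.

Finally, let $J_*v=\mu v$ with $\mu>0$ and $v\ne0$, and put $y=H^{-1}D^\top v$. Then $CDy=\mu v$, so $y\ne0$ and $D^\top CDy=\mu Hy$. Since $H\succ D^\top CD$, we get $\mu<1$. $\square$

This also gives a Euclidean bound for every such model. Scale $G$ so that $\|v\|_2\le\|v\|\le\chi\|v\|_2$. If (b) holds in the Euclidean norm, then it holds in the adapted norm with constants $\chi L_f$ and $\chi\beta_f$. Suppose $\chi^2\beta_f\|\Delta_n\|_2<\lambda$ at every iterate and $\rho\le\min\{1,\lambda/(18\chi^2L_f^2)\}$. Theorem 1 then gives

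$$\mathbb E\|\Delta_{ME}\|_2^2\le\chi^2\max\{\exp(-M\lambda\rho/2),\ 18\chi^2L_f^2\rho/\lambda\}^E\,\|\Delta_0\|_2^2.$$

### A.2 Step sizes above one

The norm inequality used in [1] forces $\rho\le1/\lambda$, so it can hold for some $\rho$ slightly above $1$. Our induction covers these cases too.

Let $1<\rho\le\min\{1/\lambda,\ \lambda/(32L_f^2)\}$. Since $1-\lambda$ is an eigenvalue of $J_*$, we have $\rho-1\le\rho(1-\lambda)\le\rho L_f$. Replace Eq. (5) by $|\mathbb E\langle\Delta_n,g\rangle|\le L_fu_n$, which holds because $F$ is $L_f$-Lipschitz. Expanding the square as in Eq. (7) now gives the factor

$$3\rho^2L_f^2+\lambda\rho/2\le19/32<\exp(-1/2)\le\exp(-\lambda\rho/2),$$

and the rest of the proof is unchanged.
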